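\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\Tm}{{\bf T}}
\newcommand{\lv}{{\bf l}}
\newcommand{\qv}{{\bf q}}
\newcommand{\Pc}{{\cal P}}
\newcommand{\Tc}{{\cal T}}
\newcommand{\trace}{\mathsf{Tr}}
\newcommand{\example}[2]{\begin{center}\parbox{0.9\columnwidth}{
\rule{0.9\columnwidth}{0.5mm}\\ \noindent{\bf Example~#1:} #2\\
\rule{0.9\columnwidth}{0.5mm}}\end{center}}

\title{A Counting Proof of the Moment Formula for\\
Randomly Sampled Bandlimited Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When sensors sample a one-dimensional bandlimited field at independent,
uniformly distributed positions, the stability of the reconstruction is
governed by a random Toeplitz matrix. Nordio, Chiasserini and Viterbo found
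the limits of its mean eigenvalue moments as the bandwidth and the number of
sensors grow in proportion. Each limit is a sum over set partitions, weighted
by the leading coefficients of certain counting polynomials. We give a short
proof of this result, including the fact that the counts are polynomials.
The argument is one induction on the arcs of a directed graph. It needs no
rank computation, Riemann sum or theorem on lattice polytopes.
\end{abstract}

\section{Introduction}

A sensor network that monitors a physical field seldom samples it on a regular
grid. If the field is bandlimited, its Fourier coefficients can still be sought
by solving a linear system, and the eigenvalues of the system matrix tell how
reliable the solution is.

Nordio, Chiasserini and Viterbo~\cite{NCV} studied these eigenvalues for
sensors placed independently and uniformly on an interval. Their main analytic
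result is a formula for every moment of the eigenvalue distribution, in the
limit where the ratio of harmonics to sensors is held fixed. It involves the
number of integer points of a cube that satisfy certain linear constraints.
This number is a polynomial in the side of the cube, and its leading
coefficient enters the formula as a weight.

The polynomial property is the delicate point, since it fails for general
linear constraints. For instance, $x=2y$ has $\lfloor N/2\rfloor$ solutions
in $\{1,\ldots,N\}^2$. We therefore ask: {\em is there a direct reason why the
counts arising in random sampling are polynomials of the right degree?}

There is one, and it yields the moment formula at once. We proceed as follows.
\begin{enumerate}
\item[{\em (i)}] After the usual expansion of the trace, we read the
constraints as conservation of flow in a directed graph.
\item[{\em (ii)}] We raise the capacity of the arcs by one. Every new flow
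saturates an arc, and reversing a cycle through that arc removes it from the
graph. The increment of the count is thus a sum of similar counts on smaller
graphs, and induction applies.
\item[{\em (iii)}] We deduce the moment formula, and we use the recursion to
check some finite-size values reported in~\cite{NCV}.
\end{enumerate}

\section{Related work}

The moment formula and the reduction to set partitions are due to~\cite{NCV}.
That paper computes the rank of the constraints by a matrix factorization, and
it infers the polynomial property, without further argument, from the fact that
lattice points are being counted. Ryan and Debbah~\cite{RD} extend the formula
to continuous nonuniform densities and show that the uniform weights are
rational numbers in $(0,1]$. Tucci and Whiting~\cite{TW} prove that the moments
determine a limiting distribution. Boedihardjo and
Dykema~\cite[Lemma~2.1, Proposition~2.2]{BD} prove a weighted version for
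square matrices: they parametrize the lattice of solutions and pass from
Riemann sums to integrals. That route is elementary, but it gives only the
leading asymptotics of the counts and does not show that they are polynomials.

In graph theory, Kochol~\cite{Kochol} proved that bounded integer flows are
counted by polynomials; see also Chen and
Stanley~\cite[Theorem~1.1, Lemma~4.3]{CS}. This supplies the step left open
in~\cite{NCV}. The proof uses total unimodularity to show that a polytope has
integer vertices, and then applies Ehrhart's theorem. Cycle reversal is the
residual operation of network flow theory~\cite{FF}, and it is used
in~\cite{Kochol,CS} to compare orientations of a graph. Induction over the
faces of a polytope underlies Stanley's triangulations~\cite{Stanley}, which
lead to binomial expansions like the one below, and Sam~\cite{Sam} proves
Ehrhart's theorem by recurrences.

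Our contribution is the proof, not the statements. By combining cycle reversal
with the deletion of saturated arcs, we stay within one family of counts on
graphs. The limit and the polynomial property then come from the same two
identities, (\ref{eq:reverse}) and (\ref{eq:raise}), and none of the results
above is assumed.

\section{The random sampling model}

Consider a field on $[0,1)$ with harmonics $-M,\ldots,M$, and put $N=2M+1$.
The field is sampled at $r$ independent points $t_1,\ldots,t_r$, uniformly
distributed on $[0,1)$. Least squares reconstruction requires the inversion of
the Hermitian positive semidefinite matrix $\Tm$ with entries
\begin{equation}
(\Tm)_{a,b}=\frac1r\sum_{q=1}^{r}\ee^{2\pi\ii(a-b)t_q},
\qquad a,b=1,\ldots,N.
\label{eq:T}
\end{equation}
Only $a-b$ matters, so we have numbered the harmonics from $1$ to $N$. The
parity of $N$ plays no role below. We study
\[
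m_p(N,r)=\frac1N\,\EE\left[\trace\{\Tm^p\}\right],\qquad p=1,2,\ldots,
\]
which is the $p$-th moment of an eigenvalue drawn uniformly from the spectrum
of the random matrix $\Tm$. We call the law of this eigenvalue the {\em mean
eigenvalue distribution}.

\section{The moments of the eigenvalue distribution}

\subsection{From the trace to a graph}

Let $\Tc_p$ be the set of partitions of $\{1,\ldots,p\}$, and let $k=k(\tau)$
be the number of blocks of $\tau\in\Tc_p$. Indices are read modulo $p$.
Denote by $\zeta(\tau,N)$ the number of vectors
$\lv=[\ell_1,\ldots,\ell_p]\in\{1,\ldots,N\}^p$ such that%
\footnote{Adding a constant to all the $\ell_i$ preserves the constraints.
Hence $\zeta(\tau,2M+1)$ is the quantity $\zeta_{2M}(\tau)$ of~\cite{NCV},
where the range is $\{0,\ldots,2M\}$.}
\begin{equation}
\sum_{i\in\Pc}(\ell_i-\ell_{i+1})=0\qquad\mbox{for every block }\Pc\in\tau.
\label{eq:constraints}
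\end{equation}

We start as in~\cite{NCV}. By (\ref{eq:T}),
\[
\trace\{\Tm^p\}=\frac{1}{r^p}\sum_{\qv\in\{1,\ldots,r\}^p}\;
\sum_{\lv\in\{1,\ldots,N\}^p}\;
\prod_{i=1}^p\ee^{2\pi\ii(\ell_i-\ell_{i+1})t_{q_i}}.
\]
Fix $\qv$, and let $\tau$ put $i$ and $j$ in the same block when $q_i=q_j$.
Distinct blocks involve independent uniform positions, so the product has mean
$1$ if (\ref{eq:constraints}) holds and mean $0$ otherwise. A given $\tau$
arises from $(r)_k=r(r-1)\cdots(r-k+1)$ vectors $\qv$. Therefore
\begin{equation}
m_p(N,r)=\sum_{\tau\in\Tc_p}\frac{(r)_k}{r^k}
\left(\frac Nr\right)^{p-k}\frac{\zeta(\tau,N)}{N^{p-k+1}}.
\label{eq:exact}
\end{equation}

Our graphs are finite and directed, and they may have loops and parallel arcs.
A {\em circulation} assigns an integer to each arc so that inflow equals outflow
at every vertex. The {\em cycle number} of a graph $G$ is
\[
c(G)=\#\mbox{arcs}-\#\mbox{vertices}+\#\mbox{components},
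\]
where components are taken without regard to directions. Deleting an arc never
raises $c(G)$, and lowers it by one if the arc lies on a cycle.

Let $G_\tau$ have the blocks of $\tau$ as vertices and, for $i=1,\ldots,p$, an
arc $i$ from the block containing $i-1$ to the block containing $i$. If arc
$i$ carries $\ell_i$, the inflow at $\Pc$ is $\sum_{i\in\Pc}\ell_i$ and the
outflow is $\sum_{i\in\Pc}\ell_{i+1}$. Thus $\zeta(\tau,N)$ counts the
circulations of $G_\tau$ with values in $\{1,\ldots,N\}$. The arcs form a
closed walk through all the vertices, so $G_\tau$ is connected and
\begin{equation}
c(G_\tau)=p-k+1.
\label{eq:cycle}
\end{equation}

\subsection{Counting the circulations}

For a graph $G$, a set $S$ of its arcs and an integer $N\ge0$, let $Z_N(G,S)$
be the number of circulations that equal $N+1$ on $S$ and take values in
$\{1,\ldots,N\}$ on the other arcs. We call the arcs of $S$ {\em saturated}.
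In this notation, $\zeta(\tau,N)=Z_N(G_\tau,\emptyset)$.

\medskip
\begin{lemma}
\label{lem:count}
There are integers $f_j\ge0$, depending only on $G$ and $S$, such that
\[
Z_N(G,S)=\sum_{j=0}^{c(G)}f_j\binom Nj\qquad\mbox{for all }N\ge0.
\]
If $S\ne\emptyset$, then $f_{c(G)}=0$.
\end{lemma}
\medskip

\begin{IEEEproof}
We use induction on the number of arcs. With no arcs, the count is $1$ and
$c(G)=0$. Suppose now that $G$ has an arc.

{\em Case $S\ne\emptyset$: reverse a cycle.} If the count is zero for every
$N$, there is nothing to prove. Otherwise $G$ carries a strictly positive
circulation. Fix $e\in S$. No arc leaves the set of vertices reachable from the
head of $e$, so by conservation no arc enters it. This set therefore contains
the tail of $e$, and $e$ lies on a directed cycle $C$. We fix $C$ independently
of $N$.

Reverse each arc of $C$ and replace its value $x$ by $N+1-x$. This operation is
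invertible. It affects the balance at the vertices in the same way as
subtracting $N+1$ all around $C$, that is, not at all. On $C$, it maps the
range $\{1,\ldots,N\}$ onto itself and the value $N+1$ to $0$. The arcs of
$S\cap C$ now carry nothing, and we delete them. For the resulting graph $G'$,
\begin{equation}
Z_N(G,S)=Z_N(G',S\setminus C).
\label{eq:reverse}
\end{equation}
Since $e$ lay on a cycle and has been deleted, $G'$ has fewer arcs and
$c(G')<c(G)$. The induction hypothesis gives the claim.

{\em Case $S=\emptyset$: raise the capacity.} Sort the circulations with values
in $\{1,\ldots,n+1\}$ by the set $A$ of arcs on which they equal $n+1$. This
gives
\begin{equation}
Z_{n+1}(G,\emptyset)-Z_n(G,\emptyset)=\sum_{A\ne\emptyset}Z_n(G,A).
\label{eq:raise}
\end{equation}
By the first case, the right side is a combination of the $\binom nj$,
$j<c(G)$, with nonnegative integer coefficients. Now sum over
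$n=0,\ldots,N-1$, using $Z_0(G,\emptyset)=0$ and
$\sum_{n=0}^{N-1}\binom nj=\binom N{j+1}$.
\end{IEEEproof}

\example{1}{For $\tau=\{\{1,3\},\{2,4\}\}$, conservation reads
$\ell_1+\ell_3=\ell_2+\ell_4$. Saturate arc $1$ alone and reverse the cycle
$\{1,2\}$. With $\ell_2'=N+1-\ell_2$, the equation becomes
$\ell_2'+\ell_3=\ell_4$, which has $\binom N2$ solutions. The other three
single arcs give the same count. Saturating one odd and one even arc, which can
be done in four ways, leaves $N$ solutions. Saturating all arcs leaves one, and
the other nonempty sets leave none. The increment is thus
$4\binom N2+4\binom N1+1$, and
\[
\zeta(\tau,N)=4\binom N3+4\binom N2+\binom N1=\frac{2N^3+N}{3}.
\]
The leading coefficient is $4/3!=2/3$.}

\subsection{The asymptotic moments}

We can now state and prove the result of~\cite{NCV}.

\medskip
\begin{theorem}
\label{th:main}
Let the sensor positions be independent and uniform on $[0,1)$, and fix
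$p\ge1$.
\begin{enumerate}
\item[(a)] For $\tau\in\Tc_p$, the count $\zeta(\tau,N)$, $N\ge1$, is a
polynomial in $N$ of degree $d=p-k(\tau)+1$. Its leading coefficient $v(\tau)$
lies in $(0,1]$, and $d!\,v(\tau)$ is an integer.
\item[(b)] If $N,r\to\infty$ with $N/r\to\beta\in(0,\infty)$, then
\begin{equation}
m_p(N,r)\;\longrightarrow\;
\mu_p=\sum_{\tau\in\Tc_p}v(\tau)\,\beta^{\,p-k(\tau)},
\label{eq:limit}
\end{equation}
a polynomial in $\beta$ of degree $p-1$.
\end{enumerate}
\end{theorem}
\medskip

\begin{IEEEproof}
By Lemma~\ref{lem:count} and (\ref{eq:cycle}), we have
$\zeta(\tau,N)=\sum_{j\le d}f_j\binom Nj$. Hence $\zeta(\tau,N)/N^d$ tends to
$v(\tau)=f_d/d!$. As $(r)_k/r^k\to1$, passing to the limit in the finite sum
(\ref{eq:exact}) gives (\ref{eq:limit}). The bounds
$\lfloor N/d\rfloor^d\le\zeta(\tau,N)\le N^d$, checked in the Appendix, show
that $0<v(\tau)\le1$. Both degrees are therefore as stated.
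\end{IEEEproof}
\medskip

The numbers $\mu_p$ are written $\EE[\lambda^p]$ in~\cite{NCV}. As observed
in~\cite{TW}, they are indeed the moments of a limiting law. The method of
moments~\cite[Section~3.3.5]{Durrett} states that if the moments of a sequence
of laws converge to numbers $\mu_p$ with
$\limsup_p\mu_{2p}^{1/(2p)}/(2p)<\infty$, then the laws converge weakly to the
unique law with those moments. Here $|\Tc_p|\le p^p$ and $v(\tau)\le1$, so
$\mu_p\le(p\max\{1,\beta\})^p$. Thus, in the regime of part (b), the mean
eigenvalue distribution converges weakly to the law of a random variable
$\lambda$ with $\EE[\lambda^p]=\mu_p$ for all $p$.

\subsection{Validation}

For $p\le4$, the constraints of every partition other than that of Example~1
reduce to equalities between variables, so that $\zeta(\tau,N)=N^d$. With
$\beta=N/r$, formula (\ref{eq:exact}) gives $m_1=1$ and
\begin{eqnarray*}
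m_2&=&\frac{(r)_2}{r^2}+\beta,\\
m_3&=&\frac{(r)_3}{r^3}+3\beta\,\frac{(r)_2}{r^2}+\beta^2,\\
m_4&=&\frac{(r)_4}{r^4}+6\beta\,\frac{(r)_3}{r^3}
+\left(\frac{20}{3}+\frac{1}{3N^2}\right)\beta^2\,\frac{(r)_2}{r^2}+\beta^3.
\end{eqnarray*}
The limits $1+\beta$, $1+3\beta+\beta^2$ and
$1+6\beta+\frac{20}{3}\beta^2+\beta^3$ agree with~\cite{NCV}.
Table~\ref{tab:moments} shows that the finite-size values agree as well.

\begin{table}[ht]
\caption{Moments for $M=200$, from the expressions above and from the
``Exact'' columns of~\cite{NCV}.}
\label{tab:moments}
\centering
\begin{tabular}{|c||c|c||c|c|}\hline
&\multicolumn{2}{c||}{$\beta=0.25$ ($r=1604$)}
&\multicolumn{2}{c|}{$\beta=0.50$ ($r=802$)}\\
& Here & \cite{NCV} & Here & \cite{NCV}\\ \hline
$p=2$ & 1.2494 & 1.249 & 1.4988 & 1.499\\ \hline
$p=3$ & 1.8102 & 1.810 & 2.7444 & 2.744\\ \hline
$p=4$ & 2.9255 & 2.925 & 5.7709 & 5.771\\ \hline
\end{tabular}
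\end{table}

\section{Conclusions}

For independent, uniformly placed sensors, the moment formula follows from one
fact about graphs: a saturated arc can be removed by reversing a cycle. Each
removal lowers the cycle number, and each summation over the capacity raises
the degree by one. This accounts both for the polynomial form of the counts and
for the exponent $p-k+1$.

The behavior of the smallest eigenvalue and of the condition number, which is
explored by simulation in~\cite{NCV}, is a separate question that we have not
addressed.

\appendices
\section{The leading coefficient}

Fix $\tau\in\Tc_p$ with $k$ blocks, and let $d=p-k+1$.

\subsection{Upper bound}

Each of the $k-1$ blocks not containing $p$ has a largest element $i<p$. Its
constraint expresses $\ell_{i+1}$ as an integer combination of
$\ell_1,\ldots,\ell_i$. The other $d$ coordinates, which we call {\em free},
therefore determine the solution. Hence $\zeta(\tau,N)\le N^d$.

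\subsection{Lower bound}

There are $p-k$ indices $i$ that exceed the least element $i'$ of their block.
For each of them, the indicator vector of $\{i'+1,\ldots,i\}$ solves
(\ref{eq:constraints}), because its only nonzero differences
$\ell_h-\ell_{h+1}$ are $-1$ at $h=i'$ and $+1$ at $h=i$. These vectors end at
distinct positions and vanish at position $1$. Together with the all-ones
vector, they thus form $d$ linearly independent solutions. Their combinations
with coefficients in $\{1,\ldots,\lfloor N/d\rfloor\}$ have entries in
$\{1,\ldots,N\}$. Hence $\zeta(\tau,N)\ge\lfloor N/d\rfloor^d$.

\subsection{The weight as a volume}

A footnote in~\cite{NCV} interprets $v(\tau)$ as a volume.
Theorem~\ref{th:main} does not depend on this, but we include the standard
verification (compare~\cite{BD}). The left sides of (\ref{eq:constraints}) add
up to zero, so the constraint of the block containing $p$ follows from the
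others. Every real choice of the free coordinates thus extends to exactly one
solution, and integer choices give integer solutions.

Let $K\subseteq[0,1]^d$ be the convex polytope of choices whose extension lies
in $[0,1]^p$. For $N\ge2$, the substitution $(\ell_i-1)/(N-1)$ shows that
$\zeta(\tau,N)$ counts the points of $K$ on the grid $(N-1)^{-1}\mathbb{Z}^d$.
The boundary of $K$ has measure zero, so $\zeta(\tau,N)/(N-1)^d$ tends to the
volume of $K$. Hence $v(\tau)$ is the volume of the solution polytope, measured
in the free coordinates.

\begin{thebibliography}{10}

\bibitem{NCV}
A.~Nordio, C.-F. Chiasserini, and E.~Viterbo, ``Bandlimited field
reconstruction for wireless sensor networks,'' arXiv:0707.1954, 2007.

\bibitem{RD}
{\O}.~Ryan and M.~Debbah, ``Asymptotic behaviour of random Vandermonde matrices
with entries on the unit circle,'' {\em IEEE Trans. Inf. Theory}, vol.~55,
2009; arXiv:0802.3570.

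\bibitem{TW}
G.~H. Tucci and P.~A. Whiting, ``Eigenvalue results for large scale random
Vandermonde matrices with unit complex entries,'' {\em IEEE Trans. Inf.
Theory}, vol.~57, 2011; arXiv:1010.0624.

\bibitem{BD}
M.~Boedihardjo and K.~Dykema, ``Asymptotic $*$-moments of some random
Vandermonde matrices,'' {\em Adv. Math.}, vol.~318, 2017; arXiv:1602.02815.

\bibitem{Kochol}
M.~Kochol, ``Polynomials associated with nowhere-zero flows,'' {\em J. Combin.
Theory Ser. B}, vol.~84, pp.~260--269, 2002.

\bibitem{CS}
B.~Chen and R.~P. Stanley, ``Orientations, lattice polytopes, and group
arrangements II: Modular and integral flow polynomials of graphs,''
arXiv:1105.2677, 2011.

\bibitem{FF}
L.~R. Ford and D.~R. Fulkerson, {\em Flows in Networks}. Princeton University
Press, 1962.

\bibitem{Stanley}
R.~P. Stanley, ``Decompositions of rational convex polytopes,'' {\em Ann.
Discrete Math.}, vol.~6, pp.~333--342, 1980.

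\bibitem{Sam}
S.~V. Sam, ``A bijective proof for a theorem of Ehrhart,'' {\em Amer. Math.
Monthly}, vol.~116, pp.~688--701, 2009.

\bibitem{Durrett}
R.~Durrett, {\em Probability: Theory and Examples}, 5th~ed. Cambridge
University Press, 2019.

\end{thebibliography}
\end{document}
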